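# Optimality of binary weights in adaptively weighted Fisher's method

Claude

*Autonomous unpublished manuscript*

**Summary.** The adaptively weighted (AW) Fisher's method combines $K$ independent p-values by searching for the most significant weighted Fisher statistic with weights 0 or 1. Its weights are consistent and the test is asymptotically Bahadur optimal, but many other tests share the latter property. We ask whether anything is lost by allowing only binary weights. We show that the AW-Fisher p-value is asymptotically $2^K-1$ times that of an oracle who knows which studies carry a signal. Under a smoothness condition satisfied by $z$- and $t$-tests, no valid method can guarantee a smaller factor, and any method that guarantees this factor is asymptotically equivalent to AW-Fisher. Among all closed sets of weights, the binary set is the only one that attains this factor and the only one that gives consistent weights. Unrestricted real weights lose a factor of order $(\log n)^{K-1}$ at every fixed alternative. For normal data, the constant $2^K-1$ is also optimal in terms of power among all tests.

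**Key words:** adaptive weights; Bahadur deficiency; combining p-values; consistency; Fisher's method; meta-analysis.

## 1. Introduction

When studies differ in design or platform, meta-analysis often works with their p-values alone. Fisher's method adds the log p-values, and Good (1955) allowed fixed unequal weights. In omics data a gene may have an effect in only some studies, so Li and Tseng (2011) let the data choose the weights from a prespecified search space. They took the binary vectors, which are easy to search and interpret, and mentioned real weights as a further possibility.

Fang et al. (2019) proved that the binary weights are consistent. They also showed that the test has asymptotic Bahadur optimality (ABO), by bounding its p-value between $1$ and $2^K-1$ times the smallest Fisher p-value over subsets. Fang, Chang and Tseng (2022) established ABO for the truncated methods of Zaykin et al. (2002) and Zhang et al. (2020), and for an ensemble of Fisher and AW-Fisher. Fisher's method is itself ABO (Littell and Folks, 1973). Since ABO determines a p-value only up to a factor $e^{o(n)}$, it does not separate these methods or justify a particular search space.

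As an example, take the p-values $(10^{-8},0.1)$. The best binary weight is $(1,0)$, with nominal level $10^{-8}$. The best real weight is about $(1,0.57)$, with nominal level $0.63\times10^{-8}$. The larger search finds more nominal significance but needs a larger correction. Which search space is best after the correction, and could a different kind of method do better still?

We answer both questions by evaluating p-values up to a factor $1+o(1)$. Suppose that $s$ studies carry a signal, and put $N=2^K-1$. Relative to Fisher's method applied to those $s$ studies alone, the p-values behave as follows.

| Method | Ratio to the oracle p-value |
|---|---|
| Fisher and truncated Fisher | order $n^{K-s}$ |
| AW with real weights | order $(\log n)^{K-1}$ |
| Fisher ensemble | $2N$ if $s<K$, and $2N/(N+1)$ if $s=K$ |
| AW with binary weights | $N$ |
| Any valid method, worst case | at least $N$ |

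Comparisons beyond the exact slope were made for likelihood ratio tests by Kallenberg (1981) and for combined tests by Cohen, Marden and Singh (1982). To our knowledge, neither the exact cost of an unknown set of non-null studies nor the choice of search space has been treated. Two of our arguments have relatives elsewhere. Theorem 3 uses a calibrator of p-values (Vovk and Wang, 2021) and resembles the Kraft-type lower bounds of universal coding (Rissanen, 1984). The real-weight statistic is a halfspace depth, and Lemma 3 is analogous to the volume asymptotics for floating bodies of polytopes (Bárány and Larman, 1988; Schütt, 1991).

Section 2 defines the method for a general search space. Section 3 treats consistency and Section 4 treats optimality. Section 5 gives a numerical illustration, and Section 6 concludes.

## 2. Adaptively weighted Fisher's method with a general search space

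Fix $K\ge2$ independent studies and let $X_k=-\log p_k$. Under the global null law $P_0$, the vector $X$ is distributed as a vector $V$ of independent standard exponentials. For a nonzero weight vector $w\ge0$, the nominal significance level at $x$ is
$$L(w;x)=P(w\cdot V\ge w\cdot x).$$
It is continuous in $w$ and unchanged by rescaling $w$. The real and binary search spaces are
$$\mathcal R=\{w\in[0,1]^K:\max_k w_k=1\},\qquad \mathcal B=\mathcal R\cap\{0,1\}^K .$$
For any nonempty closed $\mathcal W\subset\mathcal R$, define
$$D_{\mathcal W}(x)=\min_{w\in\mathcal W}L(w;x),\qquad F_{\mathcal W}(\epsilon)=P_0(D_{\mathcal W}\le\epsilon),\qquad q_{\mathcal W}=F_{\mathcal W}(D_{\mathcal W}(X)).$$
The weight estimate $\hat w$ is any measurable minimizer, and $q_{\mathcal W}$ is the combined p-value. AW-Fisher is the case $\mathcal W=\mathcal B$.

Throughout, $S$ is a nonempty set of studies, $s=|S|$, $1_S$ is its indicator vector, and $T_S=\sum_{k\in S}x_k$. Fisher's p-value on $S$ is
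$$L_S=Q_s(T_S),\qquad Q_s(t)=e^{-t}\sum_{j<s}t^j/j!\quad(t\ge0),$$
and we set $Q_s(t)=1$ for $t<0$. The gamma density $f_s=-Q_s'$ satisfies $f_s\le Q_s$, and $f_s(t)\sim Q_s(t)$ as $t\to\infty$. Hence
$$Q_s(t-\Delta)/Q_s(t)\le e^{\Delta_+},\qquad Q_s(t-\Delta)/Q_s(t)\to e^{\Delta},\tag{1}$$
where the convergence is locally uniform in $\Delta$. Under $P_0$, the vector $X_S/T_S$ is independent of $T_S$ and has the uniform law $\sigma_S$ on the simplex.

## 3. Consistency of the weights for a general search space

We use the exact-slope setting of Fang et al. (2019), with average sample size $n\to\infty$. An *alternative* has a nonzero vector $a\in[0,\infty)^K$ with support $S$. For $k\in S$ we have $X_k/n\to a_k$ in probability, and for $k\notin S$ the p-value is uniform. In their notation, $a_k=\lambda_kc_k/2$. We write $u=a_S/\sum_k a_k$ and call $L_S$ the *oracle p-value*.

For $U\sim\sigma_S$, define
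$$\kappa(u)=\inf_{\nu\cdot u=0}\mathrm E\,e^{\nu\cdot U},\qquad \eta(y)=\min_{0\le\omega<1}\frac{e^{-\omega y}}{1-\omega}.$$
A nonzero $\nu$ orthogonal to $u$ has a positive coordinate, so $P(\nu\cdot U>0)>0$. Thus $\mathrm E e^{\nu\cdot U}\to\infty$ as $|\nu|\to\infty$ in $u^\perp$, the infimum is attained, and $0<\kappa(u)\le1$. The minimum defining $\eta$ is attained only at $\omega=(1-1/y)_+$, and $\eta(y)=1$ for $y\le1$.

**Lemma 1.** *Let $x=x^{(n)}$ be a nonrandom sequence with $T_S\to\infty$, $x_S/T_S\to u$ with positive coordinates, and $x_k\to y_k<\infty$ for $k\notin S$.*

*(a) $L_{S'}/L_S\to\infty$ for every $S'\ne S$.*

*(b) If $w\in\mathcal R$ and $\{k:w_k=1\}=S$, then $L(w;x)/L_S\to\prod_{k\notin S}e^{-w_ky_k}/(1-w_k)$.*

*(c) If $w^{(n)}\to1_S$, then $\liminf L(w^{(n)};x)/L_S\ge\kappa(u)$.*

*(d) $D_{\mathcal R}/L_S\to\kappa(u)\prod_{k\notin S}\eta(y_k)$. The minimizing weights tend to $1$ on $S$ and to $(1-1/y_k)_+$ off $S$.*

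*Proof.* Consider any sequence of weights $w=w^{(n)}$. If $w_S=0$, then $L(w;x)\ge\exp(-\sum_{k\notin S}x_k)$, so $L(w;x)/L_S\to\infty$.

Otherwise put $T=T_S$ and $u_n=x_S/T$, and rescale $w$ so that $w_S\cdot u_n=1$. Write $w_S=\mathbf 1+\nu_n/T$ and $w_{S^c}=\omega_n$, so that $\nu_n\cdot u_n=0$. Decompose $V_S$ as an independent gamma variable times $U$. Conditioning on $U$ and $V_{S^c}$ gives
$$\frac{L(w;x)}{L_S}=\mathrm E\,\frac{Q_s(T-\Delta_n)}{Q_s(T)},\qquad \Delta_n=\frac{\nu_n\cdot U+\omega_n\cdot(V_{S^c}-x_{S^c})}{1+\nu_n\cdot U/T}.\tag{2}$$

Suppose first that $(\nu_n,\omega_n)\to(\nu,\omega)$. Then (2) tends to
$$\Psi(\nu,\omega)=\mathrm E\,e^{\nu\cdot U}\prod_{k\notin S}\frac{e^{-\omega_ky_k}}{(1-\omega_k)_+}\in(0,\infty].$$
If some $\omega_k\ge1$, this follows from (1) and Fatou's lemma. If not, (1) eventually bounds the integrand by $C\exp(\rho\sum_{k\notin S}V_k)$ with $\rho<1$, and dominated convergence applies.

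Suppose next that $|(\nu_n,\omega_n)|\to\infty$ with limiting direction $(\nu^0,\omega^0)$. The event
$$\nu^0\cdot U+\omega^0\cdot(V_{S^c}-y)>0$$
has positive probability, because $\omega^0\ge0$ and $\nu^0\cdot u=0$. The denominator of $\Delta_n$ is $w_S\cdot U$, which lies in $(0,1/\min_k u_{n,k}]$. Thus $\Delta_n\to\infty$ on this event, and (2) tends to infinity by Fatou's lemma.

Every subsequence has a further subsequence of one of these three kinds. In (a), either $w_S=0$, or $\nu_n$ diverges, or some $\omega_k=1$. In (b), $\nu_n=0$. In (c), $\omega_n\to0$. These observations prove (a)–(c).

For (d), every sequence of weights has lower limit at least $\min\Psi=\kappa(u)\prod\eta(y_k)$. This value is reached by taking a minimizer $(\nu,\omega)$ of $\Psi$ and setting $\nu_n=\nu-(\nu\cdot u_n)\mathbf 1$ and $\omega_n=\omega$. Consequently the optimal weights have bounded $(\nu_n,\omega_n)$, all of whose limit points minimize $\Psi$. ∎

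Under an alternative, $(X_S/n,X_{S^c})$ converges in distribution. A Skorokhod representation therefore lets us apply Lemma 1 along almost every sample path.

**Theorem 1.** *The estimate $\hat w$ converges in probability to $1_S$ at every alternative if and only if $\mathcal W=\mathcal B$. For $\mathcal W=\mathcal R$,*
$$\hat w_k-(1-1/X_k)_+\to0\quad\text{in probability, for every }k.$$
*In particular, the limiting real weight of a null study is positive with probability $1/e$.*

*Proof.* Consistency for $\mathcal B$ is the result of Fang et al. (2019), and also follows from Lemma 1(a). The statement for $\mathcal R$ is Lemma 1(d). If some $1_S\notin\mathcal W$, consistency fails because $\mathcal W$ is closed.

It remains to consider a non-binary $w\in\mathcal W$. Take an alternative with support $S=\{k:w_k=1\}$. Since some $w_k$ lies in $(0,1)$, the limit in Lemma 1(b) is below $\kappa(u)$ with positive probability. On this event, Lemma 1(c) shows that no subsequence of $\hat w$ tends to $1_S$. ∎

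## 4. The optimality of AW-Fisher's method beyond the exact slope

We first find the null tails for binary and real weights. For a threshold $\ell>0$, define the disjoint events
$$B_S(\ell)=\{X_k>\ell\text{ exactly when }k\in S\}.$$
Since $P(U_k\le v)\le(s-1)v$ for $v<1$, we have, for $\ell<t$,
$$P_0\{B_S(\ell)^c\mid T_S\}\le s(s-1)\ell/t+(K-s)e^{-\ell}\quad\text{on }\{T_S\ge t\}.\tag{3}$$

**Lemma 2.** *For $t\ge e$,*
$$N\left(1-K^2t^{-1}\log t\right)\le e^tF_{\mathcal B}(e^{-t})\le N .$$

*Proof.* Each event $\{L_S\le e^{-t}\}$ has probability $e^{-t}$, which gives the upper bound. On this event $T_S\ge t$. Intersecting it with $B_S(\log t)$ makes the $N$ events disjoint, and (3) gives the lower bound. ∎

**Lemma 3.** *As $t\to\infty$,*
$$e^tF_{\mathcal R}(e^{-t})\sim K\left(\frac{\log t}{e}\right)^{K-1}.$$

*Proof.* Put $T=\sum_kx_k$, $G=e^TD_{\mathcal R}(x)$ and $\Pi=\prod_{k\ge2}\max(x_k,1)$. Assume that $x_1=\max_kx_k\ge1$. By continuity, the infimum may be taken over weights with $w_1>0$. Rescale these so that $w_1=1$, and put $v_k=1-w_k\le1$. Conditioning on $V_k=x_k+z_k$ for $k\ge2$ gives
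$$e^TL(w;x)=\int_{z_k\ge-x_k}\exp\Big\{\min\Big(x_1-\sum_{k\ge2}z_k,\ -v\cdot z\Big)\Big\}\,dz_2\cdots dz_K.\tag{4}$$
We derive three bounds from (4).

(i) $G\le e^{K-1}\Pi$. Take $v_k=1/\max(x_k,1)$ and keep only the second term of the minimum.

(ii) $G\ge c_K\Pi$ for some $c_K>0$. Restrict (4) to the box with $|z_k|\le x_k/K$ when $x_k\ge1$ and $0\le z_k\le1/K$ otherwise. There the first term of the minimum is nonnegative. By symmetry, the coordinates with $x_k\ge1$ contribute at most $0$ to $v\cdot z$ on at least half the box. The others contribute at most $1$. We may therefore take $c_K=1/(2eK^{K-1})$.

(iii) For each $\delta\in(0,1)$ there is $C\ge2$ such that $G\ge(1-\delta)e^{K-1}\Pi$ whenever $1\le x_k\le x_1/C$ for all $k\ge2$. To see this, let $C=Km$ and restrict (4) to $z_k=x_k\zeta_k$ with $\zeta\in[-1,m]^{K-1}$. Then $x_1-\sum z_k\ge x_1/K\ge m$. With $\nu_k=v_kx_k$, the integral is at least $\Pi\Lambda_m(\nu)$, where
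$$\Lambda_m(\nu)=\int_{[-1,m]^{K-1}}e^{\min(m,\,-\nu\cdot\zeta)}\,d\zeta .$$
Let $m\to\infty$ and take any sequence $\nu^{(m)}$. Along a subsequence converging to $\nu$, Fatou's lemma gives
$$\liminf\Lambda_m(\nu^{(m)})\ge\prod_{k\ge2}\int_{-1}^\infty e^{-\nu_k\zeta}\,d\zeta\ge e^{K-1},$$
since each factor is either infinite or $e^{\nu_k}/\nu_k\ge e$. Along a subsequence diverging in a limiting direction, the integrand tends to infinity on half of $[-1,1]^{K-1}$. Hence $\liminf_m\inf_\nu\Lambda_m(\nu)\ge e^{K-1}$, which proves (iii).

By symmetry, $F_{\mathcal R}(e^{-t})$ is $K$ times the probability that $T\ge t+\log G$ and $x_1$ is largest. Since $D_{\mathcal R}\ge e^{-T}$, this event implies $x_1\ge t/K$. The event $T>2t$ has probability $o(e^{-t})$, so we may restrict $(x_2,\dots,x_K)$ to $[0,2t]^{K-1}$.

Wherever $G\ge\gamma\Pi$, integrating the density $e^{-T}$ over $x_1$ gives at most $e^{-t}/(\gamma\Pi)$. On the cube $[1,t/(KC)]^{K-1}$ we use (iii), and there $\int\Pi^{-1}\sim(\log t)^{K-1}$. On the remainder we use (ii), and there $\int\Pi^{-1}=O((\log t)^{K-2})$. Letting $\delta\to0$ proves the upper bound.

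Conversely, on the same cube, every $x_1$ with $T\ge t+\log(e^{K-1}\Pi)$ is the largest coordinate and belongs to the event by (i). The integral over these $x_1$ is $e^{-t}/(e^{K-1}\Pi)$, which gives the lower bound. ∎

**Theorem 2.** *We always have $q_{\mathcal B}\le NL_S$. At every alternative with support $S$,*
$$\frac{q_{\mathcal B}}{L_S}=N+o_P(1),\qquad \frac{q_{\mathcal R}}{L_S}=K\Big(\frac{\log n}{e}\Big)^{K-1}\Big\{\kappa(u)\prod_{k\notin S}\eta(X_k)+o_P(1)\Big\}.$$

*Proof.* The inequality is the union bound. By Lemma 1, $D_{\mathcal B}=L_S$ with probability tending to one, and $D_{\mathcal R}/L_S$ equals the expression in braces. Also $-n^{-1}\log L_S\to\sum_k a_k$. Now apply Lemmas 2 and 3. ∎

The other methods in the table are easier. Fisher's p-value $q_F=Q_K(\sum_kX_k)$ satisfies
$$\frac{q_F}{L_S}=\{1+o_P(1)\}\frac{(s-1)!}{(K-1)!}\,T_S^{K-s}\prod_{k\notin S}p_k .$$
Hard or soft truncation at a fixed threshold changes Fisher's statistic by a bounded amount. By (1), it changes the p-value by a bounded factor. The Fisher ensemble with its Cauchy calibration has $1/q\sim(1/q_F+1/q_{\mathcal B})/2$, which gives its entry.

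A lower bound for all methods needs a continuous family of alternatives. We assume the following.

**Condition (C).** Each study has a measurable family of alternatives indexed by $b>0$, with $X_k/n\to b$ in probability. If $b$ is drawn uniformly from a compact interval in $(0,\infty)$, the law of $X_k/n$ converges to that uniform law in total variation.

Condition (C) holds if $X_k/n$ can be represented as a random function of $b$ that converges in probability to the identity in $C^1$ on compact intervals. This follows by a change of variables and Scheffé's lemma.

For a $z$-test, write $Z=\sqrt{2nb}+\xi$ with $\xi$ standard normal, and let $h=\varphi/(1-\Phi)$. The derivative of $X_k/n$ is then $h(Z)/\sqrt{2nb}\to1$. For a $t$-test with $d\sim\lambda n$ degrees of freedom, write $t/\sqrt d=(\sqrt d\,\theta+\xi)/\chi_d$. The null hazard of this statistic at $y>0$ is asymptotic to $dy/(1+y^2)$, locally uniformly. Thus the same argument applies with $b=(\lambda/2)\log(1+\theta^2)$.

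A *valid method* is any sequence of functions $q_n(X)\in[0,1]$ with $P_0(q_n\le\alpha)\le\alpha$ for all $\alpha$. No monotonicity is required. The method *guarantees* a measurable factor $M(a)\in(0,\infty]$ if $q_n/L_S\le M(a)+o_P(1)$ at every alternative in the family.

For $I=[c_1,c_2]$ with $0<c_1<c_2$, let $\bar P_S$ be the law of $X$ when $a=cu$, with $c$ uniform on $I$ and independent of $u\sim\sigma_S$.

**Theorem 3.** *Assume (C).*

*(a) If a valid method guarantees $M$, then for almost every $c>0$,*
$$\sum_S\int\frac{\sigma_S(du)}{M(cu)}\le1.\tag{5}$$
*In particular, no constant smaller than $N=2^K-1$ can be guaranteed.*

*(b) If a valid method guarantees $N$, then $q_n/q_{\mathcal B}\to1$ in $\bar P_S$-probability for every $S$ and $I$.*

*(c) Suppose that $M$ depends only on $u$, is finite and continuous on each open simplex, and satisfies (5). Then some valid method guarantees $M$.*

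*Proof.* We show that for every valid method and every $H<\infty$,
$$\limsup_n\sum_S\bar{\mathrm E}_S\min(L_S/q_n,H)\le1.\tag{6}$$

Define $\tilde P_S$ like $\bar P_S$, but with $X_S=na_S$ exactly. The total variation distance between these laws tends to zero. For a uniform prior on a box, this follows from (C) and independence. It extends to any prior density by $L^1$ approximation with mixtures of boxes. We may therefore prove (6) under $\tilde P_S$, for which
$$\frac{d\tilde P_S}{dP_0}=\frac{1\{T_S\in nI\}}{n|I|f_s(T_S)}=\{1+o(1)\}\frac{1\{T_S\in nI\}}{n|I|L_S}$$
uniformly.

For $0<\delta<c_1$, put
$$g(q)=\min\{1/q,\ e^{n(c_2+\delta)}\}\,1\{q\le e^{-n(c_1-\delta)}\}.$$
This function is nonincreasing, so validity gives
$$\mathrm E_0\,g(q_n)\le\int_0^1g=1+n(|I|+2\delta).$$
Uniformly over $T_S\in nI$, we have $L_Se^{n(c_2+\delta)}\to\infty$ and $L_Se^{n(c_1-\delta)}\to0$. Hence $\min(L_S/q_n,H)\le L_Sg(q_n)+o(1)$ there. The events $B_S(\sqrt n)$ are disjoint, and $\tilde P_S\{B_S(\sqrt n)\}\to1$. It follows that
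$$\sum_S\tilde{\mathrm E}_S\min(L_S/q_n,H)\le\frac{1+o(1)}{n|I|}\sum_S\mathrm E_0[g(q_n);B_S(\sqrt n)]+o(1)\le1+\frac{2\delta}{|I|}+o(1).$$
Letting $\delta\to0$ proves (6).

For (a), apply Fatou's lemma to (6) and let $H\to\infty$. The left side of (5) then has average at most one over every interval $I$, so it is at most one almost everywhere.

For (b), each of the $N$ variables $\min(L_S/q_n,1)$ is at least $1/N-o_P(1)$ under its law $\bar P_S$. By (6), their expectations sum to at most $1+o(1)$. Each therefore converges to $1/N$ in probability, and Theorem 2 gives the claim.

For (c), take $q=\min\{1,\min_SL_SM(X_S/T_S)\}$. Under $P_0$, $L_S$ is uniform and independent of $X_S/T_S$, so the union bound and (5) give validity. At an alternative, $q/L_S\le M(X_S/T_S)\to M(u)$. ∎

Taking $M=\infty$ off a single support shows that even a method told $S$ cannot guarantee a constant below one. This justifies $L_S$ as the benchmark. We can now settle the choice of search space.

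**Theorem 4.** *Under (C), $q_{\mathcal W}$ guarantees the optimal constant $N$ if and only if $\mathcal W=\mathcal B$.*

*Proof.* Theorem 2 gives sufficiency. If $\mathcal W\subset\mathcal B$ omits $1_S$, then $q_{\mathcal W}/L_S\ge D_{\mathcal W}/L_S\to\infty$ by Lemma 1(a).

Suppose instead that $\mathcal W$ contains a non-binary $w$ and that $q_{\mathcal W}$ guarantees $N$. Let $S=\{k:w_k=1\}$ and draw $X=(ncu,Y)$ from $\tilde P_S$. Set $X'=((nc+1)u,Y')$, where $Y'$ is an independent copy of $Y$. The law of $X'$ is within $1/(n|I|)$ of $\tilde P_S$ in total variation. Theorem 3(b) and (1) therefore give
$$q_{\mathcal W}(X')/q_{\mathcal W}(X)\to1/e\quad\text{in probability}.\tag{7}$$

Now consider the event
$$\max_{k\notin S}Y_k'\le1,\qquad\prod_{k\notin S}\frac{e^{-w_kY_k}}{1-w_k}<\frac{\kappa(u)}e .$$
It has positive probability and does not depend on $n$. On it, Lemma 1(b) and (d) give
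$$\limsup\frac{D_{\mathcal W}(X)}{L_S(X)}<\frac{\kappa(u)}e=\lim\frac{D_{\mathcal R}(X')}{L_S(X)}\le\liminf\frac{D_{\mathcal W}(X')}{L_S(X)} .$$
Since $F_{\mathcal W}$ is nondecreasing, eventually $q_{\mathcal W}(X)\le q_{\mathcal W}(X')$ on this event. This contradicts (7). ∎

The same constant governs power. Let $Z\sim\mathcal N(\mu,I_K)$ and $p_k=2\Phi(-|Z_k|)$. We allow all randomized tests of $\mu=0$ based on $Z$. By sufficiency, these cover all tests based on raw normal data with known variances. Because $q_{\mathcal B}\le NL_S$, AW-Fisher at level $\alpha$ rejects whenever the oracle rejects at level $\alpha/N$.

**Theorem 5.** *Fix $\beta\in(0,1)$ and constants $M_S>0$, and let $\alpha\to0$ along a sequence. Suppose that a level-$\alpha$ test $\phi_\alpha$ has power at least $\beta$ at every $\mu\ne0$ where the oracle test $\{L_S\le\alpha/M_S\}$ does, $S$ being the support of $\mu$. Then $\sum_S1/M_S\le1$. If all $M_S=N$, then*
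$$\mathrm E_0\big|\phi_\alpha-1\{q_{\mathcal B}\le\alpha\}\big|=o(\alpha).$$

*Proof.* Fix $S$. Define $\tau$ by $Q_s(\tau)=\alpha/M_S$, and put $r=\sqrt{2\tau}$ and $\phi_S=1\{T_S\ge\tau\}$. Write $z=Z_S$. The normal hazard satisfies $h(y)\asymp1+y$ on $[0,\infty)$ and $h(y)\sim y$ at infinity, and
$$e^{T_S}=(\pi/2)^{s/2}e^{|z|^2/2}\prod_{k\in S}h(|z_k|).\tag{8}$$
Thus $T_S=|z|^2/2+O(\log(2+|z|))$, and $T_S=\tau+O(1)$ forces $|z|=r+o(1)$.

It follows that the oracle's power at $(r+b)v$ tends to $\Phi(b)$, uniformly over unit vectors $v\in\mathbb R^S$ and bounded $b$. We can therefore choose measurably a point $\mu(v)=(r+b_0+o(1))v$ at which that power is exactly $\beta$. Here $b_0=\Phi^{-1}(\beta)$ and the error is uniform in $v$.

Give $\mu(v)$ the weight $r^{s-1}\prod_k|\mu_k(v)|\,dv$, where $dv$ is surface measure, or counting measure if $s=1$. This measure is carried by vectors with support exactly $S$. By (8), the integrated likelihood ratio is a constant times $e^{T_S}J(z)$, where
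$$J(z)=r^{s-1}\int e^{-|z-\mu(v)|^2/2}\prod_{k\in S}\frac{|\mu_k(v)|}{h(|z_k|)}\,dv .$$

Since $|\mu_k|\le Ch(|z_k|)(1+|z-\mu|)$, the integrand is at most $Ce^{-|z-rv|^2/4}$. The part of a sphere inside a ball of radius $\rho$ has area $O(\rho^{s-1})$. Hence $J\le C$ everywhere, and the contribution of $|z-rv|>\rho$ is uniformly small for large $\rho$.

Suppose that $|z|=r+o(1)$ and $\min_k|z_k|\to\infty$. On $|z-rv|\le\rho$, the product tends to one, the sphere becomes flat, and $|z-\mu(v)|^2=|z-rv|^2+b_0^2+o(1)$. For such $z$ we obtain, uniformly,
$$J(z)\to J_0=(2\pi)^{(s-1)/2}e^{-b_0^2/2}.$$

Put $f=e^{T_S-\tau}J/J_0$. Integrating the assumed power inequality gives
$$\mathrm E_0[(\phi_\alpha-\phi_S)f]\ge0.\tag{9}$$
Fix $H\ge2$ and define the disjoint events
$$A_S=B_S(\log\log(1/\alpha))\cap\{|T_S-\tau|\le H\}.$$
Constants $C$ below do not depend on $H$ or $\alpha$. On $A_S$ we have $f=e^{T_S-\tau}+o(1)$, and $P_0(A_S)=O(\alpha)$. Outside $A_S$, the contributions to (9) are as follows.

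- The region $T_S\ge\tau$ contributes at most zero.
- The region $\tau-H\le T_S<\tau$ contributes $o(\alpha)$, by (3).
- The region $T_S<\tau-H$ contributes at most $Ce^{-H}\alpha$, because $\mathrm E_0\phi_\alpha\le\alpha$.

Therefore
$$\mathrm E_0[(\phi_\alpha-\phi_S)e^{T_S-\tau};A_S]\ge-\{Ce^{-H}+o(1)\}\alpha .$$
The factors $\phi_\alpha-\phi_S$ and $1-e^{T_S-\tau}$ have the same sign. Also, by (1) and (3), $\mathrm E_0[\phi_S;A_S]=(1-e^{-H})\alpha/M_S+o(\alpha)$. Hence
$$\mathrm E_0[\phi_\alpha;A_S]\ge\frac{\alpha}{M_S}+d_S-\{Ce^{-H}+o(1)\}\alpha,\tag{10}$$
where $d_S=\mathrm E_0\big[|\phi_\alpha-\phi_S|\,|1-e^{T_S-\tau}|;A_S\big]\ge0$. Sum (10) over $S$, let $\alpha\to0$, and then let $H\to\infty$. This proves $\sum_S1/M_S\le1$.

If all $M_S=N$, the same sum bounds both $\sum_Sd_S$ and $\mathrm E_0[\phi_\alpha;(\bigcup_SA_S)^c]$ by $\{Ce^{-H}+o(1)\}\alpha$. Moreover, $|1-e^{T_S-\tau}|\ge e^{-H/2}$ outside an event of null probability at most $Ce^{-H/2}\alpha$. Thus
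$$\mathrm E_0\Big|\phi_\alpha-\sum_S\phi_S1_{A_S}\Big|\le\{Ce^{-H/2}+o(1)\}\alpha .$$
The AW-Fisher test satisfies the hypotheses, so it obeys the same bound. The triangle inequality and $H\to\infty$ complete the proof. ∎

## 5. Numerical illustration

For $K=2$ the null law has a closed form (Huo et al., 2020), so no simulation is needed. Let $\epsilon=e^{-t}=Q_2(\tau)$ with $\tau\le2t$. Then
$$F_{\mathcal B}(\epsilon)=2\epsilon-\epsilon^2+\int_\tau^{2t}(2t-y)e^{-y}\,dy=\epsilon\Big(1+\frac{2t}{1+\tau}\Big).$$
The factor in parentheses is $2.21$, $2.63$ and $2.90$ at $\epsilon=10^{-2}$, $10^{-8}$ and $10^{-50}$. It approaches the limit $3$ slowly, in line with the error term in Lemma 2.

Suppose that the p-values are $(10^{-8},0.5)$ and only the first study has an effect. The oracle, AW-Fisher and Fisher p-values are then $10^{-8}$, $2.6\times10^{-8}$ and $1.0\times10^{-7}$.

## 6. Conclusion

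Three properties of a closed search space are equivalent under Condition (C): it is the binary space, its weights are consistent, and its p-value guarantees the smallest possible multiple of the oracle p-value. That multiple is $2^K-1$. The Bonferroni factor in the proof of Bahadur optimality is therefore the exact worst-case cost of not knowing which studies have an effect. Inequality (5) describes how that cost can be traded between alternatives.

These results concern a fixed number of independent studies whose non-null log p-values have the same order. Real weights can be better when the orders differ. For $K=2$, $X_1\asymp n$ and $X_2\asymp\sqrt n$, Lemma 3 and bound (i) in its proof give $q_{\mathcal R}/q_{\mathcal B}=O(n^{-1/2}\log n)$. We have not determined the best search space for such unbalanced designs.

## References

Bárány, I. and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35, 274–291.

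Cohen, A., Marden, J. I. and Singh, K. (1982). Second order asymptotic and non-asymptotic optimality properties of combined tests. *Journal of Statistical Planning and Inference* 6, 253–276.

Fang, Y., Chang, C. and Tseng, G. (2022). On p-value combination of independent and frequent signals: asymptotic efficiency and Fisher ensemble. arXiv:2203.11748.

Fang, Y., Tang, S., Huo, Z., Tseng, G. C. and Park, Y. (2019). Properties of adaptively weighted Fisher's method. arXiv:1908.00583.

Good, I. J. (1955). On the weighted combination of significance tests. *Journal of the Royal Statistical Society, Series B* 17, 264–265.

Huo, Z., Tang, S., Park, Y. and Tseng, G. (2020). P-value evaluation, variability index and biomarker categorization for adaptively weighted Fisher's meta-analysis method in omics applications. *Bioinformatics* 36, 524–532.

Kallenberg, W. C. M. (1981). Bahadur deficiency of likelihood ratio tests in exponential families. *Journal of Multivariate Analysis* 11, 506–531.

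Li, J. and Tseng, G. C. (2011). An adaptively weighted statistic for detecting differential gene expression when combining multiple transcriptomic studies. *Annals of Applied Statistics* 5, 994–1019.

Littell, R. C. and Folks, J. L. (1973). Asymptotic optimality of Fisher's method of combining independent tests II. *Journal of the American Statistical Association* 68, 193–194.

Rissanen, J. (1984). Universal coding, information, prediction, and estimation. *IEEE Transactions on Information Theory* 30, 629–636.

Schütt, C. (1991). The convex floating body and polyhedral approximation. *Israel Journal of Mathematics* 73, 65–77.

Vovk, V. and Wang, R. (2021). E-values: calibration, combination and applications. *Annals of Statistics* 49, 1736–1754.

Zaykin, D. V., Zhivotovsky, L. A., Westfall, P. H. and Weir, B. S. (2002). Truncated product method for combining p-values. *Genetic Epidemiology* 22, 170–185.

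Zhang, H., Tong, T., Landers, J. and Wu, Z. (2020). TFisher: a powerful truncation and weighting procedure for combining p-values. *Annals of Applied Statistics* 14, 178–201.
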